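# A Short Validation of Falk's Relaxed Interior Method

Claude

*Autonomous unpublished manuscript*

**Summary.** Falk's relaxed interior method reduces a convex program to the maximization of an auxiliary function of one variable. This paper gives a short, self-contained proof of the theory of the method under Falk's hypotheses: the program is solvable and has a feasible point interior to the penalized constraints, the penalty term is concave, continuous and zero exactly on their boundary, and each penalized problem has at most one solution. A single inequality shows that the penalized problems are solvable on a half-open interval of parameters and that their solutions vary continuously. Everything else follows by direct comparison of function values.

## 1. Introduction

Penalty methods may be distinguished by the behavior of the penalty term at the boundary of the constraint set. In the barrier method of Fiacco and McCormick [7] it becomes infinite there. In the exact exterior method of Zangwill [10] it vanishes on the set and is positive outside. In the method of Falk [6], one subtracts from the objective a multiple $r$ of a concave term which vanishes on the boundary and is positive inside. Related finite barriers, built from concave gauges, are studied by Barbara [1].

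Falk's main result is that, for a solvable convex program with an interior feasible point and with unique penalized minimizers, the method is valid in the following sense. The penalized minimum is a concave, continuously differentiable function of $r$ on an interval. It is maximized at a threshold $r^*$, where it yields the solution and the value of the program. The interval extends beyond $r^*$, and there the minimizers are interior points. This result is spread over Theorems 1–9 of [6] and their corollaries, and we prove all of them.

The difficulty is that the feasible set may be unbounded, so that the penalized problem may have no solution. Three separate arguments deal with this in [6]. An estimate on a sphere shows that a solution persists when $r$ is slightly increased. A second estimate on a sphere gives continuity. The proof that the admissible values of $r$ form an interval is omitted, with a reference to [5].

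Later treatments of such questions may be divided into two kinds. The first establishes bounded level sets by examining half-lines, as in Rockafellar [9, §§8, 27], and then obtains continuity from a subsequence argument. An example is the work of Zhou and Lange [11, Propositions 2.2 and 3.2] on the exterior method. They assume coercivity, which in their setting passes from one positive parameter to all others. For Falk's method it does not (Section 6), so a further perturbation argument would be needed. The second kind carries an inequality from a sphere outward along rays. Hjort and Pollard use this device to show that minimizers of nearby convex functions are close [8, Lemma 2], and again to obtain linear growth [8, proof of Theorem 4.2].

Our proof is of the second kind, and [8] is the closest earlier work apart from [6]. It also uses monotonicity in the parameter, as [11] does. What is offered as new is the arrangement: the change of parameter and the linear growth term are put into one inequality, (4.2), which replaces all three of Falk's arguments. No recession directions, subsequences, multipliers or envelope theorems are needed.

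Section 2 lists the hypotheses, Section 3 describes the method and the plan of proof, and Section 4 contains the complete proof. Sections 5 and 6 give computational remarks and examples.

## 2. Definitions and Assumptions

Let $\Phi, g_1,\dots,g_m$ be real-valued functions on Euclidean space $E^n$, and let $C\subset E^n$. Put $G=\{x: g(x)\ge 0\}$ and $S=G\cap C$. We consider the problem

$$\text{minimize } \Phi(x)\quad\text{subject to } x\in S. \tag{2.1}$$

The hypotheses are those of [6]:

$$\begin{aligned}
&\text{a) } \Phi \text{ is convex,}\\
&\text{b) each } g_i \text{ is concave,}\\
&\text{c) } C \text{ is closed and convex,}\\
&\text{d) } \operatorname{int}G\cap C\ne\emptyset,\\
&\text{e) (2.1) has a solution,}\\
&\text{f) for each } r\ge0, \text{ the function } \theta(\cdot,r) \text{ of (3.2) has at most one minimizer over } S.
\end{aligned} \tag{2.2}$$

Falk words f) in terms of $C$. His $\theta$ is defined only where $g\ge0$, however, and the form above is the one he uses.

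Finite convex functions on $E^n$ are continuous. Hence $\Phi$ is continuous, and $S$ is a closed convex set which is the disjoint union of $\operatorname{int}G\cap C$ and $\partial G\cap C$. The only other fact we need is that a continuous function attains its minimum on a nonempty compact set. It therefore does so on any nonempty closed set on which it tends to $+\infty$ as $\|x\|\to\infty$.

## 3. The General Approach

Let $\pi$ be a function on the nonnegative orthant of $E^m$, and write $p(x)=\pi(g(x))$ for $x\in S$. We call $p$ a *penalty term* if

$$\begin{aligned}
&\text{a) } p=0 \text{ on } \partial G\cap C,\\
&\text{b) } p>0 \text{ on } \operatorname{int}G\cap C,\\
&\text{c) } p \text{ is concave and continuous on } S.
\end{aligned} \tag{3.1}$$

For $x\in S$ and any real $r$, the *penalty function* is

$$\theta(x,r)=\Phi(x)-r\,p(x). \tag{3.2}$$

It is continuous in $x$, convex in $x$ when $r\ge0$, and nonincreasing in $r$.

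Let $D$ be the set of $r\ge 0$ for which $\theta(\cdot,r)$ attains a minimum over $S$. For $r\in D$, denote the unique minimizer by $X(r)$ and the minimum by $\varrho(r)$. These are the *minimizing function* and the *auxiliary function*. By (2.2e, f), $0\in D$ and $x^*=X(0)$ is the only solution of (2.1). Falk's threshold is

$$r^*=\inf_{x\in\operatorname{int}G\cap C}\frac{\Phi(x)-\Phi(x^*)}{p(x)}. \tag{3.3}$$

It is nonnegative, and it is finite by (2.2d).

The proof has three steps. Theorem 1 relates $\varrho$ to (2.1). Theorem 2 settles existence and continuity of the minimizers. Theorem 3 differentiates $\varrho$. They cover the results of [6] as follows.

| Here | In [6] |
|---|---|
| Theorem 1 | Theorems 1, 7, 8; the corollaries to Theorems 1 and 2; the remark on $r<r^*$ |
| Theorem 2 | Theorems 2, 3, 5 |
| Theorem 3 | Theorems 4, 6, 9; the corollary to Theorem 6 |

The equation $X(r^*)=r^*$ in Theorem 8 of [6] is a misprint for $X(r^*)=x^*$. The main simplification lies in the second step. The first and third are condensed forms of Falk's arguments.

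## 4. The Auxiliary Function and the Minimizing Function

We begin with the threshold. The idea is to read (3.3) as a family of inequalities, as Dinkelbach [3] does in fractional programming.

**Theorem 1.** *Assume (2.2) and (3.1). Then $\varrho(r)\le\Phi(x)$ for all $r\in D$ and $x\in S$. Moreover:*

a) *If $0\le r\le r^*$, then $r\in D$, $X(r)=x^*$, $\varrho(r)=\Phi(x^*)$ and $r\,p(x^*)=0$.*

b) *If $r\in D$ and $r>r^*$, then $\varrho(r)<\Phi(x^*)$ and $X(r)\in\operatorname{int}G\cap C$.*

*In particular, $r^*$ is the largest maximizer of $\varrho$ over $D$.*

*Proof.* The first assertion follows from $\varrho(r)\le\theta(x,r)\le\Phi(x)$. Next,

$$r\le r^*\quad\Longleftrightarrow\quad \theta(x,r)\ge\Phi(x^*)\ \text{ for all } x\in S. \tag{4.1}$$

Indeed, the inequality on the right always holds where $p(x)=0$, and where $p(x)>0$ it says that $r$ does not exceed the quotient in (3.3).

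If $0\le r\le r^*$, then $\theta(x^*,r)\le\Phi(x^*)\le\theta(x,r)$ for all $x\in S$. Thus $x^*$ is the minimizer, and taking $x=x^*$ gives the rest of a). If $r\in D$ and $r>r^*$, then (4.1) gives

$$\Phi(X(r))-r\,p(X(r))=\varrho(r)<\Phi(x^*)\le\Phi(X(r)).$$

Hence $p(X(r))>0$, which proves b). ∎

We do not yet know that $D$ contains any point beyond $r^*$. The next inequality supplies such points, together with all the compactness that we need.

**Lemma.** *Assume (2.2) and (3.1). Let $s\in D$, $z=X(s)$ and $\varepsilon>0$. There is a $\delta>0$ such that*

$$\theta(x,s+\delta)\ \ge\ \theta(z,s-\delta)+\delta\|x-z\|\qquad\text{for all } x\in S \text{ with } \|x-z\|\ge\varepsilon. \tag{4.2}$$

*Proof.* The left side minus the right side is

$$F(x)=\bigl[\theta(x,s)-\theta(z,s)\bigr]-\delta\bigl[p(x)+p(z)+\|x-z\|\bigr].$$

On the compact set $K=\{y\in S:\|y-z\|=\varepsilon\}$, both brackets are continuous and the first is positive by (2.2f). We may therefore fix $\delta>0$ so small that $F\ge0$ on $K$. (If $K$ is empty, any $\delta$ will do.)

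Given $x$ as in (4.2), put $\lambda=\varepsilon/\|x-z\|\in(0,1]$, so that $y=(1-\lambda)z+\lambda x$ lies in $K$. On the segment from $z$ to $x$, the function $\theta(\cdot,s+\delta)$ is convex and $\|\cdot-z\|$ is affine, so $F$ is convex. Since $F(z)=-2\delta p(z)\le0$,

$$0\le F(y)\le(1-\lambda)F(z)+\lambda F(x)\le\lambda F(x). \qquad ∎$$

**Theorem 2.** *Assume (2.2) and (3.1). Then $D=[0,\bar r)$ for some $\bar r$ with $r^*<\bar r\le+\infty$, and $X$ is continuous on $D$.*

*Proof.* Take any $s\in D$ and $\varepsilon>0$, and let $z,\delta$ be as in the lemma. If $0\le r\le s+\delta$, then $\theta(x,r)\ge\theta(x,s+\delta)$, and by (4.2) this tends to $+\infty$ as $\|x\|\to\infty$ in $S$. Hence $[0,s+\delta]\subset D$. Thus $D$ is an interval starting at $0$ with no largest point, and it contains $r^*$ by Theorem 1.

If $r\in D$ and $|r-s|\le\delta$, then every $x\in S$ with $\|x-z\|\ge\varepsilon$ satisfies

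$$\theta(x,r)\ge\theta(x,s+\delta)>\theta(z,s-\delta)\ge\theta(z,r).$$

No such $x$ can be $X(r)$, so $\|X(r)-X(s)\|<\varepsilon$. ∎

It remains to differentiate $\varrho$. We test each minimizer in the other's problem, a comparison familiar from Everett [4]. The resulting formula is of Danskin's type [2].

**Theorem 3.** *Assume (2.2) and (3.1). Then $\varrho$ is concave, nonincreasing and continuously differentiable on $D$, with*

$$\varrho'(r)=-p(X(r)),$$

*the derivative being one-sided at $0$. The functions $p(X(\cdot))$ and $\Phi(X(\cdot))$ are nondecreasing.*

*Proof.* Let $r<t$ be points of $D$. The inequalities $\varrho(t)\le\theta(X(r),t)$ and $\varrho(r)\le\theta(X(t),r)$ can be written as

$$p(X(r))\ \le\ \frac{\varrho(r)-\varrho(t)}{t-r}\ \le\ p(X(t)). \tag{4.3}$$

Thus $p(X(\cdot))$ is nondecreasing. It is continuous by Theorem 2, so letting either of $r,t$ tend to the other in (4.3) gives $\varrho'=-p(X(\cdot))$. This derivative is continuous, nonpositive and nonincreasing, which proves the assertions about $\varrho$. Finally, $\theta(X(r),r)\le\theta(X(t),r)$ gives

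$$\Phi(X(t))-\Phi(X(r))\ge r\bigl[p(X(t))-p(X(r))\bigr]\ge0. \qquad ∎$$

This completes the validation of the method.

## 5. Computational Remarks

Assume (2.2) and (3.1). Every point of $[0,r^*]$ maximizes $\varrho$, but evaluating $X$ there amounts to solving (2.1) itself. The useful parameters are those in the nonempty interval $(r^*,\bar r)$, where $X(r)$ avoids the boundary of $G$. For these, Theorem 1 gives the error bound

$$0\le\Phi(X(r))-\Phi(x^*)<r\,p(X(r)).$$

As $r$ decreases to $r^*$, Theorems 1–3 show that $X(r)\to x^*$ and that the bound decreases to $r^*p(x^*)=0$.

The endpoint $\bar r$ is the supremum of those $t\ge0$ for which $\theta(\cdot,t)$ is bounded below on $S$. Every $t\in D$ has this property. Conversely, suppose that $t$ has it and $0\le r<t$. Then

$$\theta(\cdot,r)=(1-r/t)\,\Phi+(r/t)\,\theta(\cdot,t)$$

tends to $+\infty$ as $\|x\|\to\infty$ in $S$, because $\Phi$ does so by the lemma with $s=0$. Hence $r\in D$, and so $t\le\bar r$.

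## 6. Examples

In both examples $C=E^1$ and $p(x)=g(x)=x$, so that $S=[0,\infty)$.

**Example 1.** Let $\Phi(x)=\sqrt{1+(x+1)^2}$. This function is strictly convex and increasing on $S$, so (2.2) holds with $x^*=0$ and $r^*=\Phi'(0)=1/\sqrt2$. For $0\le r\le r^*$ we have $\varrho(r)=\sqrt2$. For $r^*\le r<1$,

$$X(r)=\frac{r}{\sqrt{1-r^2}}-1,\qquad \varrho(r)=r+\sqrt{1-r^2}.$$

For $r\ge1$, the function $\theta(\cdot,r)$ is strictly decreasing and has no minimum. Thus $D=[0,1)$, and the penalty function is coercive for some positive parameters but not for others.

**Example 2.** Let $\Phi(x)=x$. Then $x^*=0$ is the unique solution and $r^*=1$. Since $\theta(x,r)=(1-r)x$, hypothesis (2.2f) fails at $r=1$, and $D=[0,1]$ has no point beyond $r^*$. In Theorem 2, therefore, (2.2f) cannot be weakened to uniqueness of $x^*$ alone.
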